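# On the spurious zeros of analytic quasimonotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Crouzeix and Ferland, a differentiable quasiconvex function on an open convex set fails to be pseudoconvex only if it has a stationary point which is not a minimizer. We show that for analytic data such points are removable singularities of the direction of the gradient. More generally, let $F$ be a quasimonotone map on an open convex set, either analytic or $C^\infty$ and nowhere flat. Outside the set of Minty points, $F/|F|$ extends to a pseudomonotone field which is locally Hölder continuous with exponent $1/2$. The non-minimal level sets of an analytic quasiconvex function are hypersurfaces of class $C^{1,1}$, locally uniformly in the level. Both regularity statements are optimal for a polynomial of degree six, and both fail for general $C^\infty$ data. We also prove that a polynomial of degree at most five which is quasiconvex on an open convex set is either pseudoconvex there or a function of one linear form. This is false in degree six.

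**Keywords** Generalized convexity · Quasimonotone maps · Stationary points · Regularity of level sets · KT pseudoconvex problems · Quasiconvex polynomials

**Mathematics Subject Classification** 26B25 · 47H05 · 90C26

## 1 Introduction

Crouzeix and Ferland [6] proved that a differentiable quasiconvex function on an open convex set $X\subseteq\mathbf R^n$ is pseudoconvex exactly when all its stationary points are global minimizers. Ivanov [11] carried this over to the problem

$$\text{Minimize } f(z)\quad\text{subject to}\quad z\in X,\ \ g_i(z)\le 0,\ \ i=1,\dots,l. \tag{P}$$

With differentiable quasiconvex data, (P) is Kuhn–Tucker (KT) pseudoconvex exactly when all its KT points are optimal. These theorems identify the obstruction to a first-order theory of quasiconvex programming. In this article we determine what happens when the obstruction is present.

We work with quasimonotone maps $F$, which need not be gradients. The role of the minimizers is played by the set $M$ of Minty points, and we call the other zeros of $F$ spurious. Suppose that $F$ is analytic, or that it is $C^\infty$ and not flat at any point outside $M$. Our main result, Theorem 2.1, says that $\nu=F/|F|$ extends across all spurious zeros, that the extension is pseudomonotone, and that

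$$|\nu(w)-\nu(z)|^2\le C\left(|w-z|^2+|\nu(z)\cdot(w-z)|\right) \tag{1.1}$$

on compact subsets of $X\setminus M$. Thus $\nu$ is Hölder continuous with exponent $1/2$, and Lipschitz in the directions orthogonal to itself. The exponent is optimal, so the zeros cannot in general be removed by cancelling a smooth factor. For polynomial maps satisfying a cone condition, the constant is independent of the dimension (Theorem 2.2).

For quasiconvex functions with the same regularity, (1.1) implies that the non-minimal level sets have locally bounded curvature (Theorem 3.1). It also gives the rate $O(T^{-3/4})$ for a normalized extragradient method on compact convex sets containing no unconstrained minimizer (Theorem 3.3). The classical guarantee for normalized subgradient methods is $O(T^{-1/2})$ [14,18]. Under Slater's condition, the KT conditions written with $\nu$ are necessary and sufficient for optimality (Theorem 3.2).

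Finally, we show that quasiconvex polynomials of degree at most five satisfy the hypothesis of Crouzeix and Ferland, except for some functions of one linear form (Theorem 3.4). For a polynomial objective known to be quasiconvex, and linear constraints, KT pseudoconvexity can be tested in polynomial time up to degree five and is coNP-hard in degree six (Theorem 3.5).

The closest earlier results are the following. Quasiconvex quadratic functions on open convex sets are pseudoconvex; this goes back to Martos [16], Cottle and Ferland [5] and Ferland [9]. The analogue for affine maps is due to Karamardian, Schaible and Crouzeix [13]. For general quasiconvex functions, Borde and Crouzeix [3] and Aussel and Hadjisavvas [2] replace the gradient by a normal cone operator, which is set-valued and has semicontinuity properties. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] showed that a polynomial of odd degree which is quasiconvex on all of $\mathbf R^n$ is a function of one linear form. Our elementary Lemma 2.2 is a counterpart of this fact for maps. They also proved that recognizing quasiconvex or pseudoconvex quartics is NP-hard; in Theorem 3.5, by contrast, quasiconvexity is given.

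Ghomi and Howard [10] proved that convex real analytic hypersurfaces, possibly singular, are of class $C^1$. The curves $y^{2j-1}=x^{2j}$ show that no fixed Hölder exponent for the normal is possible in that setting. Our $C^{1,1}$ estimate uses the convexity of the neighbouring sublevel sets as well.

The proof of (1.1) combines a Newton polygon argument with an induction in which each rescaling lowers an order of vanishing. Inductions of this kind are familiar from Bronshtein [4] and Fefferman and Phong [8].

Throughout, $X$ is open and convex, $a\cdot b$ is the scalar product, $|\cdot|$ is the Euclidean norm, and smooth means $C^\infty$. We assume $n\ge2$, since the case $n=1$ is elementary.

Section 2 treats quasimonotone maps and contains the main theorem. Section 3 treats quasiconvex functions and problems.

## 2 Quasimonotone maps

### 2.1 The Taylor expansion at a spurious zero

**Definition 2.1** A map $F:X\to\mathbf R^n$ is called

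(i) quasimonotone if $F(z)\cdot(w-z)>0$ implies $F(w)\cdot(w-z)\ge0$ for all $z,w\in X$;

(ii) pseudomonotone if $F(z)\cdot(w-z)\ge0$ implies $F(w)\cdot(w-z)\ge0$ for all $z,w\in X$.

The set of Minty points of $F$ is
$$M:=\{z\in X\mid F(w)\cdot(w-z)\ge0\ \text{ for all } w\in X\}.$$

The set $M$ is closed in $X$. If $F$ is continuous, it vanishes on $M$: take $w=z-tF(z)$ and let $t\downarrow0$. Quasimonotonicity is preserved by pointwise limits, by positive factors, and by passing to $T^{\top}F(z_0+T\,\cdot)$ for a linear map $T$. We use these facts without further comment.

**Definition 2.2** A smooth map has finite order at a point if its Taylor series there is not zero. Its leading term is then the first nonzero homogeneous term of the series. A map is of *finite type* if it is smooth and has finite order at every point of $X\setminus M$.

Every analytic map is of finite type.

**Lemma 2.1** *Let $F$ be continuous and quasimonotone, and let $\bar z\in X\setminus M$. Then there are a unit vector $e$ and $\gamma>0$ such that $F(z)\cdot e\ge\gamma|F(z)|$ near $\bar z$.*

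*Proof* There is $v\neq0$ with $\bar z-v\in X$ and $F(\bar z-v)\cdot v>0$. For some $\delta>0$ we have $F(z-v+u)\cdot(v-u)>0$ whenever $|z-\bar z|\le\delta$ and $|u|\le\delta$. Quasimonotonicity gives $F(z)\cdot(v-u)\ge0$ for all such $u$. Hence $F(z)\cdot v\ge\delta|F(z)|$. □

We shall move $\bar z$ to the origin and take $e$ as the last coordinate vector. Write $z=(x,y)$ and $F=(A,B)$, with $x,A\in\mathbf R^{n-1}$ and $y,B\in\mathbf R$.

**Definition 2.3** A map $F=(A,B)$ is *admissible* if it has finite order at $0$ and, on some ball around $0$, it is smooth, quasimonotone and satisfies $|A|\le LB$ for a constant $L>0$.

**Lemma 2.2** *The leading term at $0$ of an admissible map has the form $h(z)g$, where $h$ is a nonnegative form of even degree and $g$ is a vector with positive last coordinate.*

*Proof* The leading term $G=(A_0,B_0)=\lim_{t\downarrow0}t^{-k}F(t\,\cdot)$ is quasimonotone on $\mathbf R^n$, and $|A_0|\le LB_0$. So $B_0$ is a nonzero nonnegative form, and $k$ is even. The polynomial $q(w):=G(w)\cdot w$ is therefore odd. It is not zero, being positive wherever $y>L|x|$ and $B_0\ne0$.

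If $G(z)\cdot w>0$, then $G(\varepsilon z)\cdot(w-\varepsilon z)>0$ for small $\varepsilon>0$. Hence $G(w)\cdot(w-\varepsilon z)\ge0$, and in the limit $q(w)\ge0$.

Suppose that two nonzero values $G(z)$ and $G(z')$ are not positive multiples of each other. Then $G(z)\cdot w>0>G(z')\cdot w$ on a nonempty open set of vectors $w$. There $q(w)\ge0$ and $q(-w)\ge0$, so $q$ vanishes on an open set. This is a contradiction. □

The rescalings used below destroy the bound $|A|\le LB$. The next lemma restores it.

**Lemma 2.3** *Let $G=(A,B)$ be a polynomial map, quasimonotone on $\mathbf R^n$, with $B\ge0$ and $B\not\equiv0$. Let $G_m=(A_m,B_m)$ be quasimonotone maps which converge pointwise to $G$ and whose domains eventually contain every ball. Then for each bounded set $E$ there is $L>0$ such that $|A_m|\le LB_m$ on $E$ for all large $m$. In particular, $|A|\le LB$ on $E$.*

*Proof* Write $G(x,y)=\sum_{i=0}^{j}(a_i(x),b_i(x))\,y^i$ with $(a_j,b_j)\not\equiv0$.

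Suppose that $b_j\equiv0$. Then $j\ge1$. Choose $x_0$ with $a_j(x_0)\ne0$ and put $w=(x_0,t)$. For fixed $z=(x,y)$ and $t\to+\infty$,
$$G(w)\cdot(z-w)=t^j\left(a_j(x_0)\cdot(x-x_0)-b_{j-1}(x_0)\right)+O(t^{j-1}).$$
For $z$ in an open half-space this is eventually positive, and then $G(z)\cdot(z-w)\ge0$. Dividing by $t$ and passing to the limit gives $B(z)\le0$. So $B$ vanishes on a half-space, which is impossible.

Thus $b_j\not\equiv0$. Since $B\ge0$, the degree $j$ is even and $b_j\ge0$. Choose points $x_1,\dots,x_n$ with $b_j(x_i)>0$ whose convex hull contains $x+u$ for all $(x,y)\in E$ and $|u|\le1$. Put $w_i=(x_i,-t)$. Uniformly for $z\in E$,
$$G(w_i)\cdot(z-w_i)=b_j(x_i)t^{j+1}+O(t^j).$$
Fix $t$ so large that these numbers exceed $1$ and $|y|<t$ on $E$.

For large $m$ we have $G_m(w_i)\cdot(z-w_i)>0$ for all $i$ and all $z\in E$. Hence $G_m(z)\cdot(z-w)\ge0$ for every $w$ in the convex hull of the $w_i$. Taking $w=(x+u,-t)$ with $|u|\le1$, we obtain $|A_m(z)|\le(y+t)B_m(z)$. So $L=2t$ works. □

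For $a\in\mathbf R^{n-1}$ and $\lambda>0$, define the *tilt* and the *dilation* of $F$ by
$$F^a(x,y):=(A+aB,\ B)(x,\ y+a\cdot x),\qquad F_\lambda(x,y):=(\lambda A,\ \lambda^2B)(\lambda x,\ \lambda^2y).$$
Both preserve quasimonotonicity and admissibility, and
$$(F^a)^b=F^{a+b},\qquad (F_\lambda)^b=(F^{\lambda b})_\lambda. \tag{2.1}$$

Let $\kappa$ be a multi-index of length $|\kappa|$. Give the monomial $x^\kappa y^i$ the *weight* $|\kappa|+2i+1$ when it occurs in $A$, and $|\kappa|+2i+2$ when it occurs in $B$. Let $F^{[j]}$ be the part of weight $j$ of the Taylor series of $F$ at $0$. Then $(F_\lambda)^{[j]}=\lambda^jF^{[j]}$.

**Definition 2.4** An admissible map $F$ is *normalized of weight $N$* if $F^{[j]}=0$ for $j<N$ and the last component of $F^{[N]}$ is not zero.

**Lemma 2.4** *Every admissible map has a tilt which is normalized of some weight $N\ge2$.*

*Proof* By Lemma 2.2 we can tilt $F$ so that its leading term has the form $(0,h)$. We show that $F$ is then normalized. This is clear if the Taylor series of $A$ is zero. Otherwise, for $r\in[1,2]$ put
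$$\alpha(r):=\min\{|\kappa|+ri+1\},\qquad \beta(r):=\min\{|\kappa|+ri+r\},$$
where the minima run over the monomials $x^\kappa y^i$ in the Taylor series of $A$ and of $B$, respectively. Only finitely many monomials matter, so both functions are continuous and piecewise affine. We have $\alpha(1)>\beta(1)$, and we must prove $\alpha(2)\ge\beta(2)$.

Assume the contrary. Then there is $r\in(1,2)$ with $\alpha(r)=\beta(r)$ and $\alpha<\beta$ on $(r,2]$. By Taylor's formula,
$$(A_0,B_0)(x,y):=\lim_{t\downarrow0}t^{-\alpha(r)}(tA,\ t^rB)(tx,\ t^ry)$$
exists and consists of the monomials which attain the two minima. This polynomial map is quasimonotone on $\mathbf R^n$, both $A_0$ and $B_0$ are nonzero, and $B_0\ge0$.

Let $i_A$ and $i_B$ be the lowest powers of $y$ in $A_0$ and $B_0$. The right derivatives of $\alpha$ and $\beta$ at $r$ are $i_A$ and $i_B+1$. Hence $i_A<i_B+1$. By Lemma 2.3, $|A_0|\le LB_0$ on the unit ball, and letting $y\to0$ gives $i_A\ge i_B$. So $i_A=i_B$.

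The equality $\alpha(r)=\beta(r)$ now reads $|\kappa|+1=|\kappa'|+r$ for two multi-indices $\kappa,\kappa'$. Thus $r$ is an integer, a contradiction. □

### 2.2 Regularity of the direction field

Where $B>0$, put $p:=A/B$. If $z=(x,y)\ne0$, $B(0)>0$ and $B(z)>0$, define
$$Q(F,z):=\frac{|p(z)-p(0)|^2}{|x|^2+|y+p(0)\cdot x|}.$$
This quantity is unchanged when $F$ is multiplied by a positive constant, and direct substitution gives
$$Q(F^a,(x,y))=Q(F,(x,y+a\cdot x)),\qquad Q(F_\lambda,(x,y))=Q(F,(\lambda x,\lambda^2y)). \tag{2.2}$$
The vector $\nu=F/|F|=(p,1)/\sqrt{1+|p|^2}$ is a $1$-Lipschitz function of $p$. Therefore, if $|p(0)|\le L$,
$$|\nu(z)-\nu(0)|^2\le\sqrt{1+L^2}\;Q(F,z)\left(|z|^2+|\nu(0)\cdot z|\right). \tag{2.3}$$

The following compactness statement is the main step.

**Proposition 2.1** *Let $F_m=(A_m,B_m)$ be smooth quasimonotone maps on a ball around $0$, with $B_m\ge0$. Suppose that they converge in $C^\infty$ to an admissible map $F$. Let $z_m\to0$, with $z_m\ne0$, $B_m(0)>0$ and $B_m(z_m)>0$. Then the sequence $Q(F_m,z_m)$ is bounded.*

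*Proof* Assume that there is a counterexample. Passing to a subsequence, we have $Q(F_m,z_m)\to\infty$. By Lemma 2.4 and (2.2), we may apply one tilt to all the maps and suppose that $F$ is normalized of weight $N$. Among all such counterexamples, choose one with the least $N$.

If $N=2$, then $B(0)>0$. The functions $A_m/B_m$ are then uniformly bounded and uniformly Lipschitz near $0$ for large $m$, and $Q(F_m,z_m)$ is bounded. Hence $N>2$. We construct a counterexample of smaller weight.

*Step 1: choice of a tilt.* Let $\|\cdot\|$ denote the largest absolute value of a coefficient of a polynomial map. For a smooth map $H$ put
$$\Lambda(H):=\max_{1\le j<N}\|H^{[j]}\|^{1/(N-j)}.$$
Then $\Lambda(\lambda^{-N}H_\lambda)=\Lambda(H)/\lambda$.

The function $a\mapsto\Lambda(F_m^a)$ is continuous. It is positive, because the last component of $(F_m^a)^{[2]}$ is $B_m(0)$. Moreover $\varepsilon_m:=\Lambda(F_m)^{1/2}\to0$. As in Ekeland's principle [7], let $a_m$ minimize $\Lambda(F_m^a)+\varepsilon_m|a|$ over $\mathbf R^{n-1}$. Put
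$$H_m:=F_m^{a_m},\qquad\lambda_m:=\Lambda(H_m).$$
Comparison with $a=0$ gives $|a_m|\le\varepsilon_m$ and $0<\lambda_m\le\varepsilon_m^2$. Comparison with $a=a_m+\lambda_mb$ gives
$$\Lambda(H_m^{\lambda_mb})\ge\lambda_m(1-\varepsilon_m|b|)\quad\text{for all } b\in\mathbf R^{n-1}. \tag{2.4}$$
Since $a_m\to0$, we have $H_m\to F$ in $C^\infty$ near $0$. By (2.2) there are points $(x_m,y_m)\to0$ with $Q(H_m,(x_m,y_m))=Q(F_m,z_m)$.

*Step 2: rescaling.* Put
$$s_m:=\max\{\lambda_m,\ |x_m|,\ |y_m|^{1/2}\},\qquad G_m:=s_m^{-N}(H_m)_{s_m},\qquad \zeta_m:=(x_m/s_m,\ y_m/s_m^2).$$
Then $s_m\to0$, the points $\zeta_m$ are bounded, and $Q(G_m,\zeta_m)\to\infty$. By Taylor's formula,
$$G_m=\sum_{j\le N}s_m^{\,j-N}H_m^{[j]}+R_m,$$
where $R_m$ and each of its derivatives are $O(s_m)$ on bounded sets.

Since $s_m\ge\lambda_m$, the terms with $j<N$ have norm at most $1$. The term with $j=N$ tends to $F^{[N]}$. Hence a subsequence of $G_m$ converges in $C^\infty$ on bounded sets to a polynomial map $G$ with $G^{[N]}=F^{[N]}$. This map is quasimonotone on $\mathbf R^n$. Its last component is nonnegative, and it is not zero because $F$ is normalized.

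*Step 3: descent.* By Lemma 2.3, $G$ is admissible, and the functions $p$ belonging to $G_m$ are bounded at $0$ and at $\zeta_m$ uniformly in $m$. So the numerators of $Q(G_m,\zeta_m)$ are bounded, and the denominators tend to zero. This forces $\zeta_m\to0$. Thus $(G_m,\zeta_m)$ is again a counterexample.

Since $\zeta_m\to0$, we have $s_m=\lambda_m$ for large $m$. By (2.1) and (2.4), $\Lambda(G_m^b)\ge1-\varepsilon_m|b|$. Hence $\Lambda(G^b)\ge1$ for every $b$, so every tilt of $G$ has a nonzero part of weight less than $N$. The tilt given by Lemma 2.4 is therefore normalized of weight less than $N$. Applying it to the maps $G_m$, we contradict the choice of $N$. □

**Theorem 2.1** *Let $F:X\to\mathbf R^n$ be quasimonotone and of finite type. Then*

(a) *$F/|F|$ has a unique continuous extension $\nu$ to $X\setminus M$, and (1.1) holds for all $z,w$ in any compact set $E\subset X\setminus M$, with $C$ depending on $F$ and $E$;*

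(b) *at each $z\notin M$, the leading term of $F$ is $\nu(z)$ times a nonnegative form of even degree;*

(c) *if we put $\nu:=0$ on $M$, then $\nu$ is pseudomonotone on $X$ and $F=|F|\nu$.*

*Proof* Claim (a). Let $\bar z\notin M$. By Lemma 2.1 we can choose coordinates in which $\bar z=0$ and $F$ is admissible.

We claim that $Q(F(z+\cdot),w-z)$ is bounded for distinct $z,w$ near $0$ at which $F\ne0$. Otherwise there are such points $z_m,w_m\to0$ along which it is unbounded. This contradicts Proposition 2.1, applied to the maps $F(z_m+\cdot)$ and the points $w_m-z_m$.

By (2.3), inequality (1.1) holds near $0$ on the set where $F\ne0$. This set is dense in $X\setminus M$, because $F$ has finite order there. So $\nu$ extends uniquely by continuity, and (1.1) holds locally. It then holds on compact sets, since its left-hand side never exceeds $4$.

Claim (b). By Lemmas 2.1 and 2.2, the leading term at $z$ is $hg$ with $h\ge0$ and $|g|=1$. Approaching $z$ along a direction $v$ with $h(v)>0$, we find $\nu(z)=g$.

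Claim (c). Assume that $\nu(z)\cdot(w-z)\ge0$ and $\nu(w)\cdot(w-z)<0$. Then $w\notin M$. Near $w$ there is a point $w'$ with $F(w')\cdot(w'-z)<0$, so $z\notin M$ as well. Moving $w$ slightly in the direction $\nu(z)$ makes both inequalities strict. They stay strict when $z$ and $w$ are moved to nearby points where $F\ne0$. This contradicts quasimonotonicity. □

**Corollary 2.1** *A quasimonotone map of finite type is the product of a nonnegative function and a continuous pseudomonotone map whose zero set is $M$.*

*Proof* Take the map $z\mapsto\min\{1,\operatorname{dist}(z,M)\}\,\nu(z)$, with $\operatorname{dist}(z,\emptyset)=+\infty$. □

For polynomial maps the estimate depends neither on the coefficients nor on the dimension. The constant comes from compactness and is not explicit.

**Theorem 2.2** *For every integer $d\ge0$ and every $\gamma\in(0,1]$ there is a constant $C(d,\gamma)$ with the following property in all dimensions. Let $F\not\equiv0$ be a polynomial map of degree at most $d$. Suppose that on the open ball $U$ with centre $z$ and radius $\rho$ it is quasimonotone and satisfies $F\cdot e\ge\gamma|F|$ for some unit vector $e$. Then*
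$$|\nu(w)-\nu(z)|^2\le C(d,\gamma)\left(\frac{|w-z|^2}{\rho^2}+\frac{|\nu(z)\cdot(w-z)|}{\rho}\right)\quad\text{for all } w\in U.$$

*Proof* No point $u\in U$ is a Minty point, because $F(u-tv)\cdot v>0$ for suitable small $t>0$ and $v$ close to $e$. So $\nu$ is continuous on $U$. After moving the points slightly and shrinking $\rho$, we may suppose that $F(z)\ne0$ and $F(w)\ne0$. Take $z=0$, $\rho=1$ and $e=(0,1)$. Then $|A|\le B/\gamma$ on $U$, and by (2.3) it suffices to bound $Q(F,w)$.

Restrict $F$ to the span of $e$, $w$ and $(p(w)-p(0),0)$, and project its values orthogonally onto this span. This preserves quasimonotonicity, the degree bound, the inequality $|A|\le B/\gamma$ and the number $Q(F,w)$. So we may suppose that $n\le3$.

If there were no bound, we would have $Q(F_m,w_m)\to\infty$ for a sequence of such maps in a fixed dimension, scaled so that $\|F_m\|=1$. Since $|p|\le1/\gamma$, this forces $w_m\to0$. A subsequence of $F_m$ converges to a nonzero polynomial map, which is admissible. This contradicts Proposition 2.1. □

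## 3 Quasiconvex functions and problems

### 3.1 Data of finite type

Let $f$ be smooth and quasiconvex on $X$. Then $\nabla f$ is quasimonotone [12], and its Minty points are the global minimizers of $f$ on $X$. Indeed, $f$ is nondecreasing along rays from a Minty point. Conversely, $f(z)\le f(w)$ implies $\nabla f(w)\cdot(w-z)\ge0$.

We say that $f$ is of finite type if $\nabla f$ is. We then write $\nu_f$, or just $\nu$, for the field given by Theorem 2.1.

**Lemma 3.1** *Let $f$ be quasiconvex and of finite type.*

(a) *For each $z\notin M$ there are $c>0$ and an odd integer $k$ such that*
$$f(z+v)-f(z)=c\,(\nu(z)\cdot v)^k+O(|v|^{k+1}).$$

(b) *If $f(w)\le f(z)$, then $\nu(z)\cdot(w-z)\le0$.*

(c) *If $f(w)<f(z)$, then $\nu(z)\cdot(w-z)<0$.*

*Proof* By Theorem 2.1(b), the gradient of the leading form of $f-f(z)$ is everywhere a nonnegative multiple of $\nu(z)$ and has even degree. This gives (a). Claim (b) is trivial for $z\in M$. Otherwise it follows from (a), because $f\le f(z)$ on the segment from $z$ to $w$. In (c) we have $z\notin M$, and we apply (b) to $w+\delta\nu(z)$ with small $\delta>0$, as in [11, Lemma 2.5]. □

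**Theorem 3.1** *Let $f$ be quasiconvex and of finite type. Then each nonempty level set $\{f=c\}$ with $c>\inf_Xf$ is a $C^{1,1}$ hypersurface with unit normal $\nu$. For each compact set $E\subset X\setminus M$ there is a constant $C'$ such that*
$$|\nu(w)-\nu(z)|\le C'|w-z|\quad\text{whenever } z,w\in E \text{ and } f(z)=f(w). \tag{3.1}$$

*Proof* If $f(z)=f(w)$, Lemma 3.1(b) gives $\nu(z)\cdot(w-z)\le0\le\nu(w)\cdot(w-z)$. Hence
$$|\nu(z)\cdot(w-z)|\le|\nu(w)-\nu(z)|\,|w-z|.$$
Inserting this in (1.1), we obtain (3.1) with $C'=C+1$.

Let $f(\bar z)=c$, and choose coordinates with $\nu(\bar z)=(0,1)$. Near $\bar z$ we have $\partial_yf\ge0$ by the continuity of $\nu$, and $\partial_y^kf>0$ by Lemma 3.1(a). So $f$ is strictly increasing in $y$. Locally the level set is therefore a graph $y=Y(x)$, and $\{f\le c\}$ is the set below it. Thus $Y$ is concave and locally Lipschitz.

Write $\nu=(\nu',\nu_n)$. By Lemma 3.1(b), the value of $-\nu'/\nu_n$ at $(x,Y(x))$ is a supergradient of $Y$ at $x$. By (3.1) it is locally Lipschitz in $x$. Hence $Y$ is of class $C^{1,1}$. □

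The next example shows that Theorems 2.1 and 3.1 are optimal.

*Example 3.1* For $x\in\mathbf R^2$ and $s\in\mathbf R$ put
$$g(x,s):=s^3+|x|^4s-x_1^6.$$
The equation $g(x,s)=c$ has a unique real solution $s=\varphi(x,c)$. It is smooth for $(x,c)\ne(0,0)$, and $\varphi(tx,t^6c)=t^2\varphi(x,c)$. Hence $\varphi(\cdot,0)$ is of class $C^1$, and the Hessian $\nabla_x^2\varphi$ is bounded for $(x,c)\neq(0,0)$. For a large constant $R$, all the functions $\varphi(x,c)-R|x|^2$ are therefore concave in $x$. It follows that the polynomial of degree six
$$f(x,y):=g(x,\ y+R|x|^2)$$
is quasiconvex on $\mathbf R^3$. It is unbounded below, and the origin is its only stationary point.

At $x=(0,t)$, with $s=y+Rt^2$, we have $\partial_{x_1}f=0$ and
$$\frac{\partial_{x_2}f}{\partial_yf}=2Rt+\frac{4t^3s}{3s^2+t^4}.$$
The points with $s=0$ and $s=t^2$ are at distance $t^2$, and this ratio differs between them by $t$. So near the origin $\nu$ is not Hölder continuous with any exponent above $1/2$.

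The level set $\{f=0\}$ is not of class $C^2$. Otherwise $\varphi(\cdot,0)$, being homogeneous of degree two, would be a quadratic form. But $\varphi((t,1),0)=t^6(1+o(1))$ as $t\to0$.

The assumption of finite type cannot be dropped.

*Example 3.2* Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ for $t\le0$. On $X=(-\tfrac12,\tfrac12)^2$ consider the smooth function
$$f(x,y):=\theta(x)+\theta(y)-\theta(-x)\theta(-y).$$
For $c\ge0$, the set $\{f\le c\}$ equals $\{\theta(x)+\theta(y)\le c\}$. It is convex, since $\theta$ is convex on $(-\frac12,\frac12)$. For $c<0$ it is the convex set given by $x,y<0$ and $1/|x|+1/|y|\le-\log|c|$. So $f$ is quasiconvex.

The origin is not a minimizer, and $\{f\le0\}$ has a corner there. For $t>0$, the normalized gradient is $(1,0)$ at $(t,0)$ and $(0,1)$ at $(0,t)$. It has no continuous extension.

We now return to (P). Let $S$ be its feasible set, and $I(z)$ the set of active constraints at $z\in S$. If the data are quasiconvex and of finite type, Lemma 3.1 gives, for $z,w\in S$,
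$$f(w)<f(z)\ \Longrightarrow\ \nu_f(z)\cdot(w-z)<0\ \text{ and }\ \nu_{g_i}(z)\cdot(w-z)\le0\ \text{ for } i\in I(z). \tag{3.2}$$
This is KT pseudoconvexity in the sense of [11, Definition 2.6], with gradients replaced by direction fields. It requires no assumption on stationary points.

**Theorem 3.2** *Let $f,g_1,\dots,g_l$ be quasiconvex and of finite type, and let $z\in S$. If*
$$\nu_f(z)+\sum_{i\in I(z)}\mu_i\nu_{g_i}(z)=0\quad\text{for some }\mu_i\ge0, \tag{3.3}$$
*then $z$ is a global minimizer of* (P)*. The converse holds if some $w_0\in X$ satisfies $g_i(w_0)<0$ for all $i$.*

*Proof* Sufficiency follows from (3.2). Conversely, let $z$ be optimal. If $z$ minimizes $f$ on $X$, then $\nu_f(z)=0$ and (3.3) holds. Otherwise, by Lemma 3.1(a), no vector has a negative scalar product with $\nu_f(z)$ and with every $\nu_{g_i}(z)$, $i\in I(z)$. By Gordan's theorem, a nontrivial nonnegative combination of these vectors is zero. The coefficient of $\nu_f(z)$ is positive, because $\nu_{g_i}(z)\cdot(w_0-z)<0$ for $i\in I(z)$. □

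The Hölder estimate makes the extragradient method [15] applicable to $\nu$. The analysis below is that of Nemirovski [17] for Hölder operators, combined with an observation of Nesterov [18].

**Theorem 3.3** *Let $f$ be quasiconvex and of finite type. Let $K\subset X\setminus M$ be compact and convex, with diameter $D>0$ and Euclidean projection $\Pi$. Choose $\rho,L_f>0$ so that $f$ is defined and $L_f$-Lipschitz on the open $\rho$-neighbourhood of $K$. By Theorem 2.1, choose $H>0$ with $|\nu(w)-\nu(z)|^2\le H|w-z|$ on $K$. Given $z_0\in K$ and an integer $T\ge1$, put $h=(D^2/(H^2T))^{1/4}$ and*
$$w_t=\Pi(z_t-h\nu(z_t)),\qquad z_{t+1}=\Pi(z_t-h\nu(w_t)).$$
*If $\delta_T:=H^{1/2}D^{3/2}T^{-3/4}<\rho$, then*
$$\min_{0\le t<T}f(w_t)-\min_Kf\le L_f\,\delta_T.$$

*Proof* Let $u$ minimize $f$ on $K$. The projection inequalities give
$$2h\,\nu(w_t)\cdot(z_{t+1}-u)\le|z_t-u|^2-|z_{t+1}-u|^2-|z_{t+1}-z_t|^2,$$
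$$2h\,\nu(z_t)\cdot(w_t-z_{t+1})\le|z_{t+1}-z_t|^2-|w_t-z_{t+1}|^2-|w_t-z_t|^2.$$
We also have
$$2h\,(\nu(w_t)-\nu(z_t))\cdot(w_t-z_{t+1})\le h^2H|w_t-z_t|+|w_t-z_{t+1}|^2.$$
Add the three inequalities and use $h^2Hs-s^2\le h^4H^2/4$. This gives
$$2h\,\nu(w_t)\cdot(w_t-u)\le|z_t-u|^2-|z_{t+1}-u|^2+h^4H^2/4.$$
After summation over $t$, we find an index $t<T$ for which
$$\delta:=\nu(w_t)\cdot(w_t-u)\le \frac{D^2}{2hT}+\frac{h^3H^2}{8}\le\delta_T.$$
By Lemma 3.1(b), $\delta\ge0$. The point $u'=u+\delta\nu(w_t)$ satisfies $\nu(w_t)\cdot(u'-w_t)=0$. By Lemma 3.1(c), $f(w_t)\le f(u')\le f(u)+L_f\delta$. □

Suppose that $f$ is a polynomial of degree at most $d$ and that $\nabla f\cdot e\ge\gamma|\nabla f|$ on the $\rho$-neighbourhood of $K$, for a unit vector $e$. Then Theorem 2.2 permits $H=\max\{4,2C(d,\gamma)\}/\rho$ in every dimension.

### 3.2 Polynomial data of low degree

Example 3.1 has degree six. In lower degrees, spurious stationary points occur only in a trivial way.

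**Theorem 3.4** *Let $f$ be a polynomial of degree at most five which is quasiconvex on $X$. Then $f$ is pseudoconvex on $X$, or $f(z)=\psi(a\cdot z)$ for a vector $a$ and a polynomial $\psi$ in one variable. The statement is false in degree six.*

*Proof* Suppose that $f$ is not pseudoconvex. By the theorem of Crouzeix and Ferland it has a stationary point outside $M$. Move this point to the origin. By Lemma 3.1(a), after a rotation and an increasing affine change of the values,
$$f(x,y)=y^k+\text{terms of higher degree},\qquad k\in\{3,5\},$$
and $\partial_yf\ge0$ near $0$. If $k=5$ we are done, so let $k=3$.

First we show that $y^3$ divides $f$. Otherwise let $r$ be the least value of $|\kappa|/(3-i)$ over the monomials $x^\kappa y^i$ of $f$ with $i<3$. Then $r>1$. The polynomial
$$f_0(x,y):=\lim_{t\downarrow0}t^{-3r}f(tx,t^ry)$$
is quasiconvex on $\mathbf R^n$ and nondecreasing in $y$. It satisfies $f_0(0,y)=y^3$ and differs from $y^3$.

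Suppose that $f_0(x,0)\equiv0$. For $y\ge0$ and $0<\varepsilon<1$, any point $(x',(1-\varepsilon)y)$ lies on a segment joining $(x,y)$ to the hyperplane $\{y=0\}$. Letting $\varepsilon\to0$, we get
$$f_0(x',y)\le\max\{f_0(x,y),0\}=f_0(x,y).$$
So $f_0$ does not depend on $x$, which is impossible.

Hence $f_0(x,0)$ is a nonzero form of degree $3r$, and $3r\le5$. By Lemma 2.3 applied to $\nabla f_0$, the form $\partial_yf_0(x,0)$ is also nonzero. Its degree is $2r$. Thus $r=3r-2r$ is an integer in $(1,5/3]$, a contradiction.

We can now write $f=u(x)y^3+v(x)y^4+cy^5$, with $u(0)=1$ and $v$ affine. It remains to show that $u$ and $v$ are constant. Restricting $x$ to a line through $0$, we may suppose that $x\in\mathbf R$. The second-order necessary condition for quasiconvexity [6] gives, near $0$,
$$\Delta:=f_y^2f_{xx}-2f_xf_yf_{xy}+f_x^2f_{yy}\ge0.$$
Expanding in $y$, we obtain
$$\Delta=3u\,(3uu''-4u'^2)\,y^7+O(y^8).$$
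Since $y$ takes both signs, $3uu''=4u'^2$. If $u$ had degree $j\ge1$, the leading coefficients would give $3j(j-1)=4j^2$, which is impossible. Hence $u\equiv1$. Then $\Delta=-18v'^2y^9+O(y^{10})$, and so $v'=0$.

The last assertion follows from Example 3.1, whose only stationary point is isolated and is not a minimizer. □

By [11, Theorem 2.1], the question in the next theorem is equivalent to KT pseudoconvexity.

**Theorem 3.5** *Let a rational polynomial $f$ and a rational polyhedron $S$ be given, with the promise that $f$ is quasiconvex on an open convex set containing $S$. Consider the question whether every KT point of $\min_Sf$ is a global minimizer.*

(a) *For $\deg f\le5$ it can be decided in polynomial time.*

(b) *For $\deg f=6$ it is coNP-hard, even if $S=[0,1]^n$ and $f$ is quasiconvex on $\mathbf R^n$.*

*Proof* By Lemma 3.1(c), a KT point with $\nabla f\ne0$ is optimal. Every feasible stationary point is a KT point. So the answer is negative exactly when some feasible stationary point is not optimal.

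Claim (a). The polynomial $f$ has the form $\psi(a\cdot z)$ exactly when its partial derivatives span a space of dimension at most one. Linear algebra decides this and finds rational $a$ and $\psi$. If $f$ is not of this form, the answer is positive by Theorem 3.4. Otherwise compute the interval $J=\{a\cdot z\mid z\in S\}$ by linear programming. We must decide whether there are $t,t'\in J$ with $\psi'(t)=0$ and $\psi(t')<\psi(t)$. This is a system with a bounded number of variables and conditions, of bounded degree, so it can be decided in polynomial time.

Claim (b). Given a graph on $\{1,\dots,n\}$ with nonempty edge set $\mathcal E$, and an integer $c\ge1$, put
$$q(z):=\sum_{ij\in\mathcal E}(z_i-z_j)^2,\qquad f:=(q-c)^3.$$
Since $q$ is convex, $f$ is quasiconvex. Its stationary points are those with $q=0$, which are minimizers, and those with $q=c$, which are not. The image of $[0,1]^n$ under $q$ is the interval from $0$ to the size of a maximum cut. So the answer is negative exactly when the graph has a cut with at least $c$ edges, and this problem is NP-complete. □

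## References

1. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. **137**, 453–476 (2013)
2. Aussel, D., Hadjisavvas, N.: Adjusted sublevel sets, normal operator, and quasi-convex programming. SIAM J. Optim. **16**, 358–367 (2005)
3. Borde, J., Crouzeix, J.-P.: Continuity properties of the normal cone to the level sets of a quasiconvex function. J. Optim. Theory Appl. **66**, 415–429 (1990)
4. Bronshtein, M.D.: Smoothness of roots of polynomials depending on parameters. Sib. Math. J. **20**, 347–352 (1979)
5. Cottle, R.W., Ferland, J.A.: On pseudo-convex functions of nonnegative variables. Math. Program. **1**, 95–101 (1971)
6. Crouzeix, J.-P., Ferland, J.A.: Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons. Math. Program. **23**, 193–205 (1982)
7. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
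8. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)
9. Ferland, J.A.: Mathematical programming problems with quasi-convex objective functions. Math. Program. **3**, 296–301 (1972)
10. Ghomi, M., Howard, R.: Tangent cones and regularity of real hypersurfaces. J. Reine Angew. Math. **697**, 221–247 (2014)
11. Ivanov, V.I.: On a theorem due to Crouzeix and Ferland. J. Glob. Optim. **46**, 31–47 (2010)
12. Karamardian, S., Schaible, S.: Seven kinds of monotone maps. J. Optim. Theory Appl. **66**, 37–46 (1990)
13. Karamardian, S., Schaible, S., Crouzeix, J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. **76**, 399–413 (1993)
14. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
15. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
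16. Martos, B.: Quadratic programming with a quasiconvex objective function. Oper. Res. **19**, 87–97 (1971)
17. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
18. Nesterov, Yu.E.: Minimization methods for nonsmooth convex and quasiconvex functions. Ekonom. i Mat. Metody **20**, 519–531 (1984)
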